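\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}

\title{A Short Proof of the Euler-Lagrange Theorem\\
for Latent Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of \citet{casgrain2019} that
identifies the critical points of an expected Bregman action with the solutions
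of a Forward-Backward Stochastic Differential Equation (FBSDE). For any control,
the terminal condition leaves only one candidate for the martingale in the
equation. With this martingale fixed, a three-line identity writes the expected
first variation as an inner product with the residual of the FBSDE, and both
implications follow at once. A single estimate then moves the derivative outside
the expectation. This last step uses a local moment bound, of a kind taken for
granted in the original proof, and we show that the statement is false if the
bound is omitted.
\end{abstract}

\section{Introduction}

A stochastic optimization algorithm has to minimize a function that it never
sees. In a typical learning problem the target is an empirical risk
$f(x)=\frac1n\sum_{i=1}^n\ell(x;z_i)$, while the algorithm receives only a stream
of mini-batch gradients $g_t$. \citet{casgrain2019} models this situation by
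making $f$ a latent random function and assigning an expected action to each
continuous-time algorithm adapted to $g$. The main result of that paper, its
Theorem~4.1, states that the critical points of this action are exactly the
solutions of an FBSDE. Mirror descent, momentum and Kalman gradient descent are
then derived from the FBSDE.

To see why the theorem should have a short proof, consider an equation of the form
\[
  dp_t=dQ_t+d\M_t\,,\qquad p_T=-\E[\xi\mid\F_T]\,,
\]
in which $p$, $Q$ and $\xi$ are determined by the control and $\M$ is an unknown
martingale. The terminal condition forces $\M_t=-\E[Q_T+\xi\mid\F_t]$. The whole
equation therefore says that one explicit process, $p-Q-\M$, is zero. We show that
this process is the gradient of the action.

\subsection{Related Work}

The Bregman Lagrangian is due to \citet{wibisono2016}, and optimality conditions
with a martingale term go back to \citet{bismut1973}. The proof in
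\citet[Appendix~C]{casgrain2019} follows the method of \citet{casgrain2018}. It
first obtains a formula for the G\^ateaux derivative, supported by a chain of
integrability estimates. Sufficiency is then proved by solving the backward
equation. Necessity is proved by contradiction, using a specially built
perturbation whose admissibility needs its own argument.

The closest argument to ours is that of \citet[Lemmas~5.1 and~5.2]{bank2017}, for
a quadratic tracking cost with full information, where differentiation is
immediate. Their proof of necessity introduces the martingale closed by the
integrated force, and they verify sufficiency separately. We borrow this
martingale, but build it from the filtered force and introduce it before any
optimality is assumed. \citet[Appendix~A.1]{husain2026} give a similar variational
derivation for a quadratic execution problem with a latent drift.

In stochastic mechanics, \citet{lassalle2015} state the Euler-Lagrange condition in
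the integrated form of du~Bois-Reymond, which we also use: momentum minus
integrated force is a martingale. They work with fixed endpoints and rely on an
orthogonal decomposition of the space of adapted shifts. The treatment of
\citet[Chapter~3]{duan2026} starts from a semi-martingale decomposition and uses a
density argument. Neither device is needed for the free endpoint problem
considered here.

\subsection{Contribution}

Our ingredients, integration by parts and conditioning, are classical. The
simplification comes from fixing the martingale first and conditioning before
integrating by parts. The computation then ends at the FBSDE itself, so there is no
backward equation to solve and no separate calculation for the converse. The chain
of estimates is replaced by one Cauchy-Schwarz bound. The proof uses no stochastic
integration and no result of \citet{casgrain2019}.

There is one qualification. With the derivative taken inside the expectation, as
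it is computed in the original proof, we prove the theorem in the original
generality. With the derivative taken outside, the theorem as printed is false in
both directions (Proposition~\ref{prop:counter}). We prove that form under the
local moment bound~\eqref{eq:regular}, which requires neither convexity nor second
derivatives of $f$.

\subsection{Paper Structure}

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:problem} defines the
action and its derivatives. Section~\ref{sec:critical} states the theorem and
examines its hypotheses. The entire proof of the theorem is in
Appendix~\ref{app:proof}. Appendix~\ref{app:extra} proves two complementary results
on which the theorem does not depend.

\section{A Model for Optimizers with Restricted Information}
\label{sec:model}

Fix a horizon $T>0$ and a starting point $X_0\in\R^d$. The loss is a random element
$f$ of $C^1(\R^d)$ with $\E|\nabla f(x)|^2<\infty$ for each $x$. The optimizer's
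information is the filtration $\F=(\F_t)_{t\in[0,T]}$ generated by the noisy
gradients $g$, with the usual augmentation. As in the original proof, $\F$ is held
fixed when the control varies. No property of $g$ will be used. We take martingales
to be right-continuous, and we take progressively measurable versions (optional
projections) of processes of the form $\E[\,\cdot\mid\F_t]$.

For an $\R^d$-valued process $\nu$, let $\|\nu\|=(\int_0^T|\nu_t|^2dt)^{1/2}$ be its
pathwise norm, which is a random variable. Let $\HH$ be the space of progressively
measurable $\nu$ with $\E\|\nu\|^2<\infty$, identified up to $dt\otimes\PP$-null
sets. A control $\nu$ generates the optimizer $X^\nu_t=X_0+\int_0^t\nu_u\,du$, and
the admissible controls are
\[
  \A=\bigl\{\nu\in\HH:\ \E\|\nabla f(X^\nu)\|^2<\infty\bigr\}\,.
\]

\section{The Variational Problem and Its Derivatives}
\label{sec:problem}

Let $h\in C^2(\R^d)$ be strictly convex with $L$-Lipschitz gradient, and write
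$D_h(y,x)=h(y)-h(x)-\ip{\nabla h(x)}{y-x}$. Given deterministic
$\alpha,\beta,\gamma\in C^1$ and $\delta_T\in\R$, the Lagrangian, the pathwise action
and the expected action are
\begin{gather*}
  \LL(t,x,v)=e^{\alpha_t+\gamma_t}
  \bigl(D_h(x+e^{-\alpha_t}v,\,x)-e^{\beta_t}f(x)\bigr)\,,\\
  S(\nu)=\int_0^T\LL(t,X^\nu_t,\nu_t)\,dt+e^{\delta_T}f(X^\nu_T)\,,
  \qquad \J(\nu)=\E\,S(\nu)\,.
\end{gather*}
The partial derivatives of $\LL$ are continuous, and are given by
\begin{equation}\label{eq:partials}
\begin{aligned}
  \partial_v\LL&=e^{\gamma_t}\bigl(\nabla h(x+e^{-\alpha_t}v)-\nabla h(x)\bigr)\,,\\
  \partial_x\LL&=e^{\alpha_t}\partial_v\LL-e^{\gamma_t}\nabla^2h(x)\,v
    -e^{\alpha_t+\beta_t+\gamma_t}\nabla f(x)\,.
\end{aligned}
\end{equation}

\begin{remark}
Increments of $\J$ are always read as expectations of increments of $S$. The term
$\min f$, which \citet{casgrain2019} subtracts from $f$, cancels in these increments
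and is omitted. Our weight on $f$ matches the statement of the original theorem.
The Lagrangian displayed in that paper corresponds to replacing $\beta$ by
$\beta-\alpha$, so it is covered as well.
\end{remark}

The action can be differentiated in a direction $\eta\in\HH$ before or after taking
the expectation:
\[
  S'(\nu;\eta)=\frac{d}{d\epsilon}S(\nu+\epsilon\eta)\Big|_{\epsilon=0}\,,
  \qquad
  D\J(\nu;\eta)=\lim_{\epsilon\downarrow0}
  \frac{\J(\nu+\epsilon\eta)-\J(\nu)}{\epsilon}\,.
\]
A control $\nu\in\A$ is a \emph{critical point} of $\J$ if $D\J(\nu;\eta)=0$ for
every $\eta\in\A-\nu$. To compare the two derivatives, set
\[
  N(\nu)=\|\nu\|+\|\nabla f(X^\nu)\|+|\nabla f(X^\nu_T)|\,.
\]
We call $\nu\in\A$ \emph{regular} if, for each $\eta\in\HH$ that is bounded or lies
in $\A-\nu$, there is an $\epsilon_0>0$ with
\begin{equation}\label{eq:regular}
  \sup_{0\le\epsilon\le\epsilon_0}\E\bigl[N(\nu+\epsilon\eta)^2\bigr]<\infty\,.
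\end{equation}

\begin{remark}
Suppose that $|\nabla f(x)|\le K+C|x|$ with $\E K^2<\infty$ and $C$ constant, as is
the case when $\nabla f$ has a deterministic Lipschitz constant. Then $N(\nu)$ is at
most a constant multiple of $1+K+\|\nu\|$. Hence $\A=\HH$ and every control is
regular.
\end{remark}

\section{Critical Points and the Residual of the FBSDE}
\label{sec:critical}

To a control $\nu$ with path $X=X^\nu$ we attach its momentum, force and terminal
gradient,
\[
  p_t=\partial_v\LL(t,X_t,\nu_t)\,,\qquad
  q_t=\partial_x\LL(t,X_t,\nu_t)\,,\qquad
  \xi=e^{\delta_T}\nabla f(X_T)\,.
\]
The optimality system couples $dX_t=\nu_t\,dt$ with
\begin{equation}\label{eq:fbsde}
  dp_t=\E[q_t\mid\F_t]\,dt+d\M_t\,,\qquad p_T=-\E[\xi\mid\F_T]\,.
\end{equation}
The terminal condition presupposes that $\xi$ is integrable. Write
$Q_t=\int_0^t\E[q_u\mid\F_u]\,du$. Since controls are defined up to null sets, we say
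that $\nu$ \emph{solves}~\eqref{eq:fbsde} if there is an $\F$-martingale $\M$ on
$[0,T]$ such that
\begin{equation}\label{eq:integrated}
  p=Q+\M\quad dt\otimes\PP\text{-a.e.}\,,\qquad
  Q_T+\M_T=-\E[\xi\mid\F_T]\quad\text{a.s.}
\end{equation}

\begin{theorem}[Stochastic Euler-Lagrange Equation]\label{thm:main}
For $\nu\in\A$ with $\xi$ integrable, the following are equivalent.
\begin{enumerate}
  \item[(a)] The control $\nu$ solves the FBSDE~\eqref{eq:fbsde}.
  \item[(b)] $\E\,S'(\nu;\eta)=0$ for every bounded $\eta\in\HH$.
\end{enumerate}
If $\nu$ is regular, they are also equivalent to the following.
\begin{enumerate}
  \item[(c)] The control $\nu$ is a critical point of $\J$.
\end{enumerate}
In particular, if all admissible controls are regular and~\eqref{eq:fbsde} has
exactly one solution in $\A$, then this solution is the only critical point of $\J$,
up to null sets.
\end{theorem}
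\begin{proof}
See Appendix~\ref{app:proof}.
\end{proof}

The proof identifies the martingale as $\M_t=-\E[Q_T+\xi\mid\F_t]$. This corrects
the formula displayed after the original theorem, in which the integrated force is
unfiltered and has the opposite sign.

\subsection{The Role of the Hypotheses}

The original proof takes $\E|\nabla f(X_T)|^2$ to be finite, and takes the integral
defining $\A$ to be continuous along a perturbation. Condition~\eqref{eq:regular}
makes properties of this kind explicit. They do not follow from the standing
assumptions, and the condition cannot simply be deleted.

\begin{proposition}\label{prop:counter}
There is a model satisfying the assumptions of Sections~\ref{sec:model}
and~\ref{sec:problem} in which an admissible solution of~\eqref{eq:fbsde} is not a
critical point of $\J$. There is another in which a critical point does not
solve~\eqref{eq:fbsde}. In both, $f$ is smooth and uniformly bounded, and $\xi$ is
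constant.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:counter}.
\end{proof}

On the other hand, nothing is lost by using only bounded directions in (b). When
$\E|\xi|^2<\infty$ this is part of the proof of the theorem, and it remains true
without that moment.

\begin{proposition}\label{prop:unbounded}
Let $\nu\in\A$ with $\xi$ integrable. If (b) holds, then $\E\,S'(\nu;\eta)=0$ for
every $\eta\in\HH$ such that $S'(\nu;\eta)$ is integrable.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:unbounded}.
\end{proof}

Consequently, (a) and (c) are equivalent whenever $D\J(\nu;\eta)=\E\,S'(\nu;\eta)$
is a valid identity between finite quantities on $\A-\nu$, and every bounded
direction has a positive multiple in $\A-\nu$. Regularity serves only to guarantee
these two facts.

\section{Discussion and Open Directions}

The equivalence between critical points and solutions of the FBSDE reduces to the
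fact that the residual $p-Q-\M$ represents the expected first variation. The Bregman
structure enters only through the growth bound~\eqref{eq:growth} below and the
adaptedness of $p$, so the same proof covers any $C^1$ Lagrangian with these two
properties.

We have not addressed the convergence rate in Theorem~4.2 of \citet{casgrain2019},
which is a separate claim with further hypotheses. We have also kept the filtration
fixed. If the optimizer's path changes what it learns about $f$, a perturbation of
the control also perturbs $\F$, and neither the original argument nor ours accounts
for this. It would be interesting to find an equally short derivation in that
setting.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

Throughout, $Y_t=\int_0^t\eta_u\,du$, and $C$ is a deterministic constant that may
change from line to line.

\begin{proof}
\textbf{The first variation.}
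Since $\nabla h$ is $L$-Lipschitz, $\nabla^2h$ is bounded by $L$,
and~\eqref{eq:partials} gives
\begin{equation}\label{eq:growth}
  |\partial_v\LL|+|\partial_x\LL|\le C\bigl(|v|+|\nabla f(x)|\bigr)\,.
\end{equation}
Fix $\nu,\eta\in\HH$ and a sample point with $\|\nu\|+\|\eta\|<\infty$. For
$\epsilon$ in a bounded interval, the paths $X+\epsilon Y$ stay in a compact set, on
which $\nabla f$ is bounded. The $\epsilon$-derivative of the integrand of
$S(\nu+\epsilon\eta)$ is therefore dominated by a multiple of
$1+|\nu_t|^2+|\eta_t|^2$. Hence $\epsilon\mapsto S(\nu+\epsilon\eta)$ is $C^1$, and
\begin{equation}\label{eq:variation}
  S'(\nu;\eta)=\int_0^T\bigl(\ip{p_t}{\eta_t}+\ip{q_t}{Y_t}\bigr)\,dt+\ip{\xi}{Y_T}\,.
\end{equation}

\textbf{Equivalence of (a) and (b).}
For $\nu\in\A$, the processes $p$, $q$ and $Q$ lie in $L^2(dt\otimes\PP)$ and $Q_T$
lies in $L^2(\PP)$, by~\eqref{eq:growth}. Exactly one martingale meets the terminal
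condition in~\eqref{eq:integrated}, namely $\M_t=-\E[Q_T+\xi\mid\F_t]$. So (a) says
that the integrable, progressively measurable process $r=p-Q-\M$ vanishes. We compute
\begin{equation}\label{eq:key}
\begin{aligned}
  \E\,S'(\nu;\eta)
  &=\E\Bigl[\int_0^T\bigl(\ip{p_t}{\eta_t}+\ip{\dot Q_t}{Y_t}\bigr)\,dt
     +\ip{\xi}{Y_T}\Bigr]
  &&\text{($Y$ is adapted)}\\
  &=\E\int_0^T\ip{p_t-Q_t+Q_T+\xi}{\eta_t}\,dt
  &&\text{(integration by parts)}\\
  &=\E\int_0^T\ip{r_t}{\eta_t}\,dt
  &&\text{($\eta$ is adapted).}
\end{aligned}
\end{equation}
All these integrals converge absolutely for bounded $\eta$, and for every
$\eta\in\HH$ if $\E|\xi|^2<\infty$. The last one vanishes for all bounded $\eta$ if
and only if $r=0$, as the choice $\eta=r/(1+|r|)$ shows. This proves that (a) and (b)
are equivalent.

\textbf{Equivalence with (c).}
Since $|Y_t|\le\sqrt T\,\|\eta\|$, the Cauchy-Schwarz inequality
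with~\eqref{eq:growth} and~\eqref{eq:variation} gives
$|S'(\nu;\eta)|\le C\,N(\nu)\,\|\eta\|$ for all $\nu,\eta\in\HH$. Now let $\nu$ be
regular and $\eta\in\A-\nu$. For $0<\epsilon\le\epsilon_0$, the quotient
\[
  \Delta_\epsilon=\frac{S(\nu+\epsilon\eta)-S(\nu)}{\epsilon}
  =\frac1\epsilon\int_0^\epsilon S'(\nu+u\eta;\eta)\,du
\]
thus satisfies, for every event $B$,
\[
  \E\bigl[\mathbf 1_B|\Delta_\epsilon|\bigr]
  \le C\sup_{0\le u\le\epsilon_0}\E\bigl[N(\nu+u\eta)^2\bigr]^{1/2}\;
  \E\bigl[\mathbf 1_B\|\eta\|^2\bigr]^{1/2}\,.
\]
So the $\Delta_\epsilon$ are uniformly integrable. They converge almost surely to
$S'(\nu;\eta)$, and Vitali's convergence theorem gives
$D\J(\nu;\eta)=\E\,S'(\nu;\eta)$. Taking $\epsilon=0$ in~\eqref{eq:regular} shows
that $\E|\xi|^2<\infty$, so (a) implies (c) by~\eqref{eq:key}. Taking
$\epsilon=\epsilon_0$ shows that every bounded direction has a positive multiple in
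$\A-\nu$, so (c) implies (b). The uniqueness statement follows, since the solutions
and the critical points then form the same set.
\end{proof}

\section{Proofs of Propositions~\ref{prop:counter} and~\ref{prop:unbounded}}
\label{app:extra}

\subsection{Proof of Proposition~\ref{prop:counter}}
\label{app:counter}

We adapt the familiar moving-bump counterexample to differentiation under an
integral sign.

\begin{proof}
Take $d=T=1$, $X_0=0$, $h(x)=x^2/2$, $\alpha=\beta=\gamma=0$, $\delta_T=0$ and
$g\equiv0$. Controls are then deterministic. With $F(x)=\E f(x)$, we have
\[
  \J(\nu)=\int_0^1\bigl(\tfrac12\nu_t^2-F(X_t)\bigr)\,dt+F(X_1)\,,\qquad
  p=\nu\,,\quad q=-f'(X)\,,\quad \xi=f'(X_1)\,.
\]
Let $Z$ have density $z^{-2}$ on $[1,\infty)$, and let $\psi$ be smooth, supported in
$[0,1]$, with integral one. Define
\[
  \varphi(x)=Z^2\,x\,\psi(Z+\log|x|)\,,\qquad \varphi(0)=0\,.
\]
This function vanishes unless $e^{-Z}\le|x|\le e^{1-Z}$. It is therefore smooth and
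compactly supported, with $\varphi'(0)=0$, and it is uniformly bounded because
$Z^2e^{1-Z}$ is. For $x\neq0$,
\begin{gather*}
  \E\,\varphi'(x)^2=\int_1^\infty z^2\,\bigl[(\psi+\psi')(z+\log|x|)\bigr]^2dz
  \le C\bigl(1+\bigl|\log|x|\bigr|\bigr)^2\,,\\
  m(x):=\E\,\varphi(x)=x\int_{1+\log|x|}^\infty\psi(u)\,du\,.
\end{gather*}
Thus $m$ is smooth, equals $x$ for $|x|\le1/e$, and vanishes for $|x|\ge1$. Both
$f=\varphi$ and $f=\varphi-m$ satisfy the standing assumptions and attain their
minima. For both, every constant control is admissible, since $\log^2t$ is integrable
on $(0,1)$.

For $f=\varphi$, the control $\nu=0$ has $p=q=\xi=0$, so it solves~\eqref{eq:fbsde}.
However, the constant control $\epsilon\in[0,1/e]$ has expected action
$(\epsilon^2+\epsilon)/2$. Hence $D\J(0;1)=1/2$, and $\nu=0$ is not critical.

For $f=\varphi-m$, we have $F=0$ and $\J(\nu)=\frac12\|\nu\|^2$, so $\nu=0$ is
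critical and is the unique minimizer. Here $p=0$, $q=1$ and $\xi=-1$.
Equation~\eqref{eq:integrated} would force $\M_t=-t$, which is not a martingale.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:unbounded}}
\label{app:unbounded}

The argument truncates the displacement $Y$, in the spirit of \citet{brezis1979}.

\begin{proof}
The time integral in~\eqref{eq:variation} is an integrable random variable, so the
hypothesis says that $\ip{\xi}{Y_T}$ is integrable. Let
$\pi_n(y)=y\,(1+|y|^2/n)^{-1/2}$. This map is bounded by $\sqrt n$, and its Jacobian
$D\pi_n$ has norm at most one and tends pointwise to the identity. Let
$\eta^k=\eta\,\mathbf 1_{\{|\eta|\le k\}}$, with time integral $Y^k$. The direction
$D\pi_n(Y^k)\,\eta^k$ is bounded and has time integral $\pi_n(Y^k)$, so (b) gives
\[
  \E\Bigl[\int_0^T\bigl(\ip{p_t}{D\pi_n(Y^k_t)\,\eta^k_t}
  +\ip{q_t}{\pi_n(Y^k_t)}\bigr)\,dt+\ip{\xi}{\pi_n(Y^k_T)}\Bigr]=0\,.
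\]
Let $k\to\infty$, and then $n\to\infty$. In both limits the integrand is dominated by
$|p_t||\eta_t|+\sqrt T\,|q_t|\,\|\eta\|$. The terminal term is dominated by
$\sqrt n\,|\xi|$ in the first limit and by $|\ip{\xi}{Y_T}|$ in the second. Dominated
convergence yields $\E\,S'(\nu;\eta)=0$.
\end{proof}

\end{document}
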